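# A Sharp Threshold for Hierarchical Lifelong Learning with Missing Prerequisites

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a task hierarchy can be left out of a lifelong learner's curriculum. Suppose that each of $N$ tasks is computed by a small module making at most $d$ calls to earlier tasks, and that each task is missing from the curriculum independently with probability $q$. We prove that there is a computational threshold at $q=1/d$. Below it, the remaining tasks can be learned at any depth, under any input distribution, from one label per example. The time is polynomial if the wiring is known and quasi-polynomial if it is not. Above it, assuming pseudorandom generators of constant locality and polynomial stretch, there are hierarchies whose top task no efficient learner predicts noticeably better than chance. This holds even with known wiring, uniform inputs and membership queries to every remaining task. Subexponentially secure generators give a lower bound of $2^{N^{\Omega(1)}}$ for learning from random examples. As a consequence, when task frequencies vary at random, the cost of efficient learning is governed by a quantile of the frequencies and not by the rarest prerequisite.

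## 1 Introduction

How much of a curriculum can be lost before it stops working? A circuit is hard to learn from its output alone [KV94], but it becomes easy when each gate is presented as a task of its own [RS88]. Real task streams lie between these extremes, because many intermediate concepts are never posed as tasks. A learner must bridge such gaps itself, and in a deep hierarchy every later task rests on those bridges.

Deng, Fryer, Juba, Panigrahy and Wang [DFJ+21] gave a modular architecture that provably learns a directed acyclic graph (DAG) of tasks from a stream in which each example is labeled for one task. Their analysis requires every prerequisite to appear in the stream. Their experiments hint that this is more than is needed: a product of ten halfspaces was usually learned after only seven of its ten submodules had been trained.

In this work, we find the exact fraction of prerequisites that can be missing at random. The modules are constant-depth decision trees making at most $d\ge2$ calls to other tasks. They include all gates of fan-in $d$, as well as modules that inspect a context before deciding which tasks to call. For constant accuracy and at most $N$ input bits, the worst-case learning time is as follows.

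| | $q<1/d$ | $q>1/d$ |
|---|---|---|
| Known wiring | $N^{O(1)}$ | $2^{N^{\Omega(1)}}$ |
| Unknown wiring | $N^{O(\log N)}$ | $2^{N^{\Omega(1)}}$ |

The upper bounds are unconditional (Theorem 4.1). The lower bounds assume subexponentially secure local pseudorandom generators, and ordinary security already excludes polynomial time (Theorem 5.2). The transition is purely computational. There are only $2^{O(N\log N)}$ such hierarchies, so an unbounded learner needs only $O(N\log N)$ examples of a task, whatever else is missing.

Several earlier works come close. Rivest and Sloan [RS88] learned circuits gate by gate, using abstention to keep errors from spreading. Daniely [Dan26] showed that layerwise training of residual networks learns label hierarchies of polynomial depth when each example carries all its labels. Both require each task to be a simple function of the input and of other tasks that are presented. Random graphs and percolation have been used to model the emergence of skills [AG23, LKDT24], but those models do not give lower bounds against all efficient learners. In cryptography, circuits can be protected against the leakage of a random constant fraction of their wires [ISW03, Ajt11, AIS18]. Those constructions use secret randomness in each evaluation, whereas our tasks are deterministic functions of a public input.

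### 1.1 Overview of the two arguments

To evaluate a task from the other presented tasks, we must expand its calls to missing tasks, then their calls to missing tasks, and so on. On a fixed input, this process has branching rate at most $qd$. For $qd<1$ it stops after $O(\log N)$ steps on almost all inputs.

Exhaustive search does not finish the argument. A module may call different tasks on different inputs, so the missing part of the wiring diagram can have polynomially large components even when $qd<1$. We obtain only an approximate description of each task, and approximation errors can multiply from one level to the next. For comparison, the error bound in [DFJ+21] is exponential in the level. We prevent this growth by tracing observed mistakes to small regions of the input space and removing those regions from all later training.

For $qd>1$, large missing components are available, but their positions are random and the hierarchy is fixed before they are chosen. A long cryptographic computation placed anywhere in advance will have a constant fraction of its gates exposed. We therefore alternate between two kinds of layers, in the spirit of von Neumann's computing and restoring stages [vN56]. A computing layer applies one constant-size step of a local generator, which lowers the probability that its result is secret. A restoring layer takes the parity of many independent copies, which raises that probability again. Restoration works for every $q>1/d$.

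## 2 Hierarchies review

We follow the shared-input formulation of [DFJ+21, Section 4], with Boolean tasks and decision-tree modules.

**Definition 2.1 (Hierarchy).** A *$(d,w)$-hierarchy* consists of $N\ge2$ linearly ordered tasks $f_t:\{0,1\}^n\to\{0,1\}$. Task $t$ is computed by its *module* $\phi_t$, a decision tree that queries input bits and values of earlier tasks on the same input. A query to a task is a *call*. Each root-to-leaf path makes at most $w$ queries, of which at most $d$ are calls.

The height of the hierarchy is unrestricted. A circuit of fan-in $d$ is a $(d,d)$-hierarchy. In general, a module can mention up to $2^w-1$ variables.

**Definition 2.2 (Incomplete curriculum).** Fix a hierarchy and an input distribution $\mathcal D$. Each task is then *missing* independently with probability $q$, and *visible* otherwise. The missing set $H$ and the visible set $V$ are drawn once. An example is $(t,x,f_t(x))$, with $t$ uniform in $V$ and a fresh $x\sim\mathcal D$.

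The learner knows the parameters and $V$. For every task, missing or not, it also receives a *hint list* of at most $B\ge2$ variables that includes all those mentioned by the module. It is told neither the modules nor their order. With probability $1-\delta$ over $H$ and its own run, it must output predictors $h_v$ satisfying
$$\Pr_{x\sim\mathcal D}\big[h_v(x)\ne f_v(x)\text{ for some }v\in V\big]\le\epsilon .$$

Known wiring is the case $B\le 2^w$. Unknown wiring is the case $B=n+N$, in which the hints say nothing.

### 2.1 Gaps in the curriculum

**Definition 2.3 (Gap).** Let $\Gamma$ be a DAG on the tasks, with $\Gamma(t)$ the set of children of $t$. The *gap* $K_v$ consists of $v$ and all tasks reachable from $v$ by a path on which every task after $v$ is missing.

Our main example is the graph $\Gamma_x$, in which the children of $t$ are the tasks that $\phi_t$ actually calls on input $x$.

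**Lemma 2.4.** *Suppose that $\Gamma$ and weights $\omega(t)\in[1,\bar\omega]$ are fixed before $H$ is drawn, and that $\sum_{u\in\Gamma(t)}\omega(u)\le\beta\,\omega(t)$ for all $t$, where $\beta\ge1$. If $\gamma=1-q\beta>0$, then for every $v$ and every integer $s\ge2\bar\omega/\gamma$,*
$$\Pr_H[\,|K_v|>s\,]\le\exp\!\big(-\gamma^2s/(2\beta^2\bar\omega^2)\big).$$

This is a standard exploration bound, proved in Appendix A.

## 3 Approximate hierarchies and the quarantine learner

We first set aside the randomness of $H$. We show how to learn the visible tasks whenever each has a description that is valid on most inputs.

A *term* is a conjunction of literals in the variables $y=(x,(y_u)_{u\in V})$. Write $y^*(x)=(x,(f_u(x))_{u\in V})$ for the true values of these variables.

**Definition 3.1 (Cover).** Sets of terms $(\mathcal T_v)_{v\in V}$ *cover the tasks outside* $Z\subseteq\{0,1\}^n$ if each $\mathcal T_v$ has a subset $\mathcal T_v^*$, with a label $b_v(\rho)\in\{0,1\}$ for each $\rho\in\mathcal T_v^*$, such that:

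1. the terms of $\mathcal T_v^*$ mention only input bits and tasks earlier than $v$;
2. no assignment $y$ satisfies two of them;
3. for $x\notin Z$, the assignment $y^*(x)$ satisfies one of them, and its label is $f_v(x)$.

The learner knows the sets $\mathcal T_v$, each of size at most $R$. It does not know $\mathcal T_v^*$, the labels or $Z$.

The learner maintains a *quarantine* $U$, a set of inputs that it no longer trains on. Rejecting regions in order to control error is an idea from [RS88, GKKM20], and splitting those regions by the predicted label follows [KK21]. Here the rejected regions belong to earlier stages, while the evidence against them comes from the current task.

> **Algorithm 1: The quarantine learner**
>
> Set $\eta=\epsilon/(25N^6)$, $\kappa=6N^3$, $Q=2N^2R$ and $\tau=\eta/(2Q)$. Start with $U=\emptyset$ and all $h_u\equiv0$.
>
> Make $N$ passes through $V$ in any fixed order. Number the visits as stages $j=1,2,\dots$. At stage $j$, with task $v=v_j$, use fresh examples of $v$ as follows.
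>
> 1. **Fit.** Freeze the map $y^j(x)=(x,(h_u(x))_{u\in V})$. Run $L_1$ regression (Lemma B.1) with accuracy $\eta$, features $(\rho(y^j(x)))_{\rho\in\mathcal T_v}$ and label $f_v(x)$. During training, replace the features and the label by zero when $x\in U$. Let $g_j$ be the resulting threshold function of the features. Set $h_v\leftarrow g_j$, and write $W_j=\{x:g_j(x)\ne f_v(x)\}$.
> 2. **Test.** Estimate $\mathcal D(W_j\setminus U)$ to within $N\eta$. If the estimate exceeds $3N\eta$, end the stage.
> 3. **Quarantine.** A *cell* is a set $\{x:\rho(y^i(x))=1,\ g_i(x)=b\}$ with $i\le j$, $\rho\in\mathcal T_{v_i}$ and $b\in\{0,1\}$. For every cell $A$ not yet added to $U$, estimate
> $$\Delta(A)=\kappa\,\mathcal D\big((A\cap W_j)\setminus U\big)-\mathcal D(A\setminus U)$$
> to within $\tau$. If some estimate exceeds $\tau$, add one such cell to $U$ and repeat this step.
>
> Return $(h_v)_{v\in V}$.

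**Lemma 3.2.** *Suppose that the sets $\mathcal T_v$ cover the tasks outside $Z$, and that $\mathcal D(Z)\le\epsilon/(75N^6)$. With probability $1-\delta$, Algorithm 1 learns all visible tasks to joint error $\epsilon$ in time $\mathrm{poly}(n,N,R,1/\epsilon,\log(1/\delta))$.*

Fitting a task on predicted values can raise the error from $\eta$ to $2N\eta$. Step 3 brings it back to $\eta$, at the price of quarantining mass $\mathrm{poly}(N)\,\eta$. These prices add over the stages, so the height causes no exponential loss. The proof is in Appendix B.

## 4 Below the threshold: Learning across the gaps

We return to the problem of Definition 2.2.

**Theorem 4.1 (Learning below $1/d$).** *Let $qd<1$. Every $(d,w)$-hierarchy can be learned from an incomplete curriculum, under every distribution, in time*
$$\mathrm{poly}(n)\cdot\big(N/(\epsilon\delta)\big)^{Cw\log B},$$
*where $C$ depends only on $d$ and $q$. The guarantee persists if further tasks are made visible, independently of the contents of the examples.*

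For each visible task, we expand the missing modules as they are called and give up after $s=O(\log(N/(\epsilon\delta)))$ modules. By Lemma 2.4 we rarely give up. Each completed run defines a term, and it can be written down using $O(ws\log B)$ bits. We can therefore list all possible terms without knowing any module, and apply Lemma 3.2. Appendix C proves this theorem and the two statements below.

### 4.1 Certificates in place of calls

For particular gates we can tolerate more. A *certificate* for task $t$ at $x$ is a set of arguments of $\phi_t$ whose true values force its output. A circuit has *certificate rate* $\beta\ge1$ if, for every $x$, we can choose certificates and weights in $[1,\bar\omega]$ that satisfy the inequality in Lemma 2.4. Here $\Gamma(t)$ is the set of tasks in the certificate of $t$.

**Theorem 4.2.** *Fix $w,\bar\omega,\beta$ and $q<1/\beta$. Circuits of fan-in $w$ and certificate rate $\beta$ can be learned from an incomplete curriculum, with unknown wiring, in time $(n+N)^{O(\log^2(N/(\epsilon\delta)))}$.*

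Majority gates of odd fan-in $d$ have certificates of size $(d+1)/2$, so circuits of these gates tolerate every $q<2/(d+1)$.

Circuits of NAND gates of fan-in at most $d$ tolerate every $q<1/\sqrt d$. To see this, give weight $\sqrt d$ to tasks with value 0 and weight 1 to tasks with value 1. An output of 0 is certified by at most $d$ ones, and an output of 1 by a single zero.

Thus large missing components do not by themselves make learning hard.

### 4.2 The role of the hints

Polynomial time with unknown wiring would settle the junta problem. A *$k$-junta* is a function of $k$ unknown input bits, and the known algorithms for learning one take time $n^{\Omega(k)}$ [MOS04, Val15].

**Claim 4.3.** *Fix $0<q<1$. Suppose that circuits of fan-in two with unknown wiring can be learned from an incomplete curriculum in time $\mathrm{poly}(n,N)$, for $\epsilon=\delta=1/10$. Then $k$-juntas can be learned under the uniform distribution, to error $1/5$ with probability $3/4$, in time $C_kn^a$ with $a$ independent of $k$.*

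## 5 Above the threshold: Tasks that cannot be learned

We now give the learner the wiring and the labels of all visible tasks on each example. We also designate a *target* task that is always visible. The learner is a circuit, which may depend arbitrarily on $H$. After training, it receives a fresh input and predicts the target. Its size counts the gates used for both training and prediction.

**Assumption 5.1 (Local pseudorandom generators).** There are constants $k_0$ and $\theta>0$, and maps $\{0,1\}^T\to\{0,1\}^{\lceil T^{1+\theta}\rceil}$ for all large $T$, with two properties. Each output bit depends on at most $k_0$ input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string with only negligible advantage.

The *subexponential version* requires, for some $\nu\in(0,1)$, advantage at most $2^{-T^\nu}$ against circuits of size $2^{T^\nu}$.

This is the usual assumption of polynomial-stretch generators in $\mathsf{NC}^0$. The standard candidate is Goldreich's [Gol00]; see also [IKOS08, AR16, JLS21].

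**Theorem 5.2 (Hardness above $1/d$).** *Fix $d\ge2$ and $1/d<q\le1$. For each of the following statements and all large $N$, there is a random circuit for which it holds. The circuit has $N$ tasks, at most $N$ inputs, fan-in at most $d$ and fixed public wiring. It is drawn independently of $H$.*

*(a) Under Assumption 5.1, every polynomial-size learner predicts the target on a uniform input with probability at most $1/2+N^{-\omega(1)}$. During training, the learner may query all visible tasks on inputs of its choice.*

*(b) Under the subexponential version, there are a fixed distribution $\mathcal D$ and a constant $c>0$ such that every learner of size $2^{N^c}$ predicts the target with probability at most $1/2+2^{-N^c}$. The learner receives random examples labeled for all visible tasks.*

For $q<1$, a learner satisfying Definition 2.2 with $\epsilon=1/10$ and $\delta=(1-q)/10$ predicts correctly with probability at least $0.81$, given that the target is visible. Hence the constant $1/d$ in Theorem 4.1 is optimal. By part (b), the constant $1/\beta$ in Theorem 4.2 is also optimal for every integer $\beta\ge2$.

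### 5.1 Units that restore their own secrecy

We use the generator in *partite form*. Its seed consists of $k$ tables $S^1,\dots,S^k$, for a constant $k$, and its $j$th output bit is
$$P_j\big(S^1(e_1(j)),\dots,S^k(e_k(j))\big). \tag{1}$$
The predicates $P_j$ and the indices $e_a(j)$ are public. Lemma D.1 supplies generators $G_T:(\{0,1\}^T)^k\to\{0,1\}^{T^2}$ of this form.

A *selector* is a fixed fan-in-two circuit that takes a truth table $P\in\{0,1\}^{2^k}$ and a string $z\in\{0,1\}^k$, and outputs $P(z)$. Let $g$ be its number of gates.

A *parity tree* is a complete $d$-ary tree of tasks in which each internal task is the parity of its children. A leaf is *open* if every task on its path to the root, including both ends, is missing.

Set
$$\mu=qd>1,\qquad p=\frac{q(\mu-1)}{8\mu},$$
and fix a constant $r$ with $\mu^rq^gp^k\ge2$. Let $\lambda$ be a large power of two. Let $r_0$ be the least integer with $\mu^{r_0}\ge2(\lambda+1)$, and put $M=d^{r_0}=\lambda^{O(1)}$.

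We build circuits called *units*. A unit reads a public string, its *address*, and outputs one bit.

- A **level-0 unit** has address $\alpha\in\{0,1\}^M$. It is a parity tree of height $r_0$ whose $i$th leaf computes $\sigma_i\alpha_i$. The *key bit* $\sigma_i$ is part of that leaf's module.
- A **level-$\ell$ unit** has address $(P,\alpha_1,\dots,\alpha_k)$. It is a parity tree of height $r$. Each leaf copies the output of its own selector. That selector applies $P$ to the outputs of its own $k$ level-$(\ell-1)$ units, which read $\alpha_1,\dots,\alpha_k$ respectively.

All key bits are independent and uniform. Distinct units of the same level share no tasks.

**Definition 5.3 (Sealed unit).** Fix a matrix $\mathbf A\in\mathbb F_2^{\lambda\times M}$. A level-0 unit is *sealed* if the columns of $\mathbf A$ indexed by its open leaves have rank $\lambda$. A higher unit is *sealed* if it has an open leaf whose selector is entirely missing and whose $k$ subunits are all sealed.

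**Lemma 5.4.** *There is a matrix $\mathbf A$ such that every unit, at every level, is sealed with probability at least $p$.*

*Proof.* Consider a parity tree of height $t$, and condition on its root being missing. Its number $X$ of open leaves is generation $t$ of a branching process with offspring law $\mathrm{Bin}(d,q)$. Hence $\mathbb EX=\mu^t$ and
$$\operatorname{Var}X=dq(1-q)\,\mu^{t-1}\frac{\mu^t-1}{\mu-1}\le\frac{\mu^{2t}}{\mu-1}.$$
The Paley–Zygmund inequality gives $\Pr[X\ge\mu^t/2]\ge(\mu-1)/(4\mu)$. Without the conditioning, there are at least $\mu^t/2$ open leaves with probability at least $2p$.

At level 0, this gives at least $\lambda+1$ open leaves. A uniform matrix has rank $\lambda$ on those columns with probability at least $1/2$. By averaging, some fixed $\mathbf A$ seals a level-0 unit with probability at least $p$.

At a higher level, condition on the missing tasks of the parity tree. By induction, each open leaf satisfies Definition 5.3 with probability at least $q^gp^k$. These events involve disjoint sets of tasks, so they are independent. The unit is therefore sealed with probability at least
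$$2p\big(1-\exp(-q^gp^k\mu^r/2)\big)\ge2p(1-1/e)\ge p.\qquad\square$$

### 5.2 Incrementally extending the domain

We now choose addresses so that each level applies a generator to the level below. Let $T_0=\lambda$ and $L=\log_2\lambda$. For $1\le\ell\le L$, take a generator
$$G^{(\ell)}:(\{0,1\}^{T_{\ell-1}})^k\to\{0,1\}^{T_\ell}$$
of the form (1), chosen as follows.

- For part (a), $T_\ell=\lambda^{\ell+1}$, and $G^{(\ell)}$ consists of $\lambda^{\ell-1}$ parallel copies of $G_\lambda$ on disjoint blocks of the tables. This follows the tree construction of [GGM86], applied to a local generator as in [IKOS08].
- For part (b), $T_\ell=T_{\ell-1}^2$ and $G^{(\ell)}=G_{T_{\ell-1}}$.

Let $\alpha^{(0)}(j)$ be row $j$ of $\mathbf A$. Using the predicates and indices of $G^{(\ell)}$, define
$$\alpha^{(\ell)}(j)=\big(P_j,\ \alpha^{(\ell-1)}(e_1(j)),\dots,\alpha^{(\ell-1)}(e_k(j))\big),\qquad j\in[T_\ell].$$
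The *table* $F\in\{0,1\}^{T_\ell}$ of a level-$\ell$ unit lists its outputs on these addresses. At level 0 we have $F=\mathbf A\sigma$. At higher levels,
$$F=\bigoplus_{i=1}^{d^r}G^{(\ell)}\big(F^{i,1},\dots,F^{i,k}\big), \tag{2}$$
where $F^{i,1},\dots,F^{i,k}$ are the tables of the subunits under leaf $i$.

The target is the parity of $\lambda$ level-$L$ units, all reading the same address. It is computed by a binary tree of parity gates. In part (a), the input is an index $j\in[T_L]$ written in binary, and a public circuit computes $\alpha^{(L)}(j)$. In part (b), the input is the address itself, and $\mathcal D$ is the law of $\alpha^{(L)}(j)$ for uniform $j$.

By Lemma 5.4, some top unit is sealed except with probability $e^{-p\lambda}$. Appendix D shows that its table is pseudorandom, even given every key bit on which its visible tasks depend.

## 6 Rare tasks

In a natural stream, a task may be rare without being absent. Give the target the exponent $\xi=0$, and give each other task an independent exponent $\xi_t\ge0$ from a fixed law. At each step, a uniform task $t\in[N]$ is chosen, and an example of it is delivered with probability $N^{-\xi_t}$.

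**Corollary 6.1.** *Fix $d\ge2$ and $w,B\ge d$, and let $n\le N$. For a constant $a\ge0$, put $q=\Pr[\xi_t>a]$. Consider learning the target of a $(d,w)$-hierarchy to error $1/10$ with probability $9/10$.*

1. *If $q<1/d$, then $N^{a+C}$ steps and time suffice, where $C$ depends only on $d,w,B,q$.*
2. *If $q>1/d$, then under Assumption 5.1 no polynomial-time learner succeeds on all such hierarchies in $o(N^a)$ steps.*

*Proof.* (1) Theorem 4.1, with $\delta=1/20$, uses at most $m=N^{O(1)}$ examples per task. Run the stream for $O(mN^{a+1}\log N)$ steps, and declare visible the tasks that received $m$ examples. With probability at least $19/20$, these include all tasks with $\xi_t\le a$. This choice is independent of the contents of the examples, so the theorem applies.

(2) Use the circuit of Theorem 5.2(a), with $H=\{t:\xi_t>a\}$. With probability $1-o(1)$, no example of a task in $H$ arrives. Fix any such arrival schedule. The stream can then be simulated by queries to visible tasks, so the prediction is correct with probability at most $1/2+o(1)$. $\square$

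When the exponents are widely spread, the worst-case cost is thus governed by their $(1-1/d)$-quantile. For circuits of fan-in two, this is the median.

## 7 Discussion and Future Work

A hierarchy whose modules make $d$ calls survives the random loss of any fraction of its tasks below $1/d$. Under a standard assumption, no larger fraction can be tolerated in general. The relevant quantity is the number of calls a module executes, which may be far smaller than the number of tasks it is wired to. This gives sparse routing, as used in [DFJ+21], a provable benefit for learning.

We do not settle the critical point $q=1/d$, or the exact thresholds for majority and NAND circuits. The distribution in Theorem 5.2(b) is not claimed to be efficiently samplable, and an exponential bound under uniform inputs remains open. Our modules are also small and share one input. Larger learnable module classes, and calls on computed inputs, would need further ideas.

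## A Gaps

*Proof of Lemma 2.4.* Start with a queue containing $v$. At each step, remove a task $u$, reveal the status of its children that have not yet been examined, and enqueue those that are missing. Every member of $K_v$ enters the queue exactly once.

Let $Y_i$ be the total weight in the queue after $i$ steps. Given the past, the next increment lies in an interval of length at most $\beta\bar\omega$. Its mean is at most $-(1-q\beta)\,\omega(u)\le-\gamma$. Once the queue is empty, let $Y_i$ decrease by $\gamma$ per step. Then $Y_i+\gamma i$ is a supermartingale.

If $|K_v|>s$, then $Y_s>0$, and so
$$Y_s+\gamma s-Y_0>\gamma s-\bar\omega\ge\gamma s/2.$$
By the Azuma–Hoeffding inequality, this has probability at most $\exp\big(-2(\gamma s/2)^2/(s\beta^2\bar\omega^2)\big)$. $\square$

## B The quarantine learner

We use the $L_1$ regression method of [KKMS08] in the following form.

**Lemma B.1.** *Let $(z,b)$ be a random pair in $\{0,1\}^R\times\{0,1\}$. Suppose that some linear function of $z$ always lies in $\{0,1\}$ and differs from $b$ with probability at most $\alpha$. In time $\mathrm{poly}(R,1/\eta,\log(1/\delta))$, with probability $1-\delta$, one can find a linear threshold function with error at most $\alpha+\eta$.*

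*Proof.* Minimize the empirical mean of $|\pi(z)-b|$ over linear functions $\pi$ by linear programming. By Hoeffding's inequality, the optimum is at most $\alpha+\eta/2$.

For $t$ uniform in $(0,1)$, the prediction $\mathbf 1[\pi(z)\ge t]$ differs from $b$ with probability at most $|\pi(z)-b|$. The best threshold therefore has empirical error at most $\alpha+\eta/2$. Halfspaces have VC dimension at most $R+1$, so uniform convergence adds at most $\eta/2$. $\square$

*Proof of Lemma 3.2.* There are at most $N^2$ stages and $Q$ cells, and each cell is added at most once. All the functions $g_j$, and membership in all cells, can be computed in polynomial time by evaluating the stages in order.

Each estimated quantity is the mean of a function, with values in $[-1,\kappa]$, of one example of the current task. Waiting for examples of that task costs a polynomial factor. Thus all regressions and estimates succeed with probability $1-\delta$ within the stated time. Assume that they do.

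*The quarantine is small.* A stage that reaches Step 3 enters it with $\mathcal D(W_j\setminus U)\le4N\eta$. Each cell it adds has $\Delta(A)>0$. So the increase in $\mathcal D(U)$ is at most $\kappa$ times the decrease in $\mathcal D(W_j\setminus U)$. Summing over the stages gives
$$\mathcal D(U)\le N^2\cdot\kappa\cdot4N\eta=24N^6\eta. \tag{3}$$

*The invariant.* Call a stage *ready* if its pass number is at least the rank of its task in the true order on $V$. We prove by induction that after each ready stage $j$,
$$\mathcal D(W_j\setminus U)\le\eta. \tag{4}$$
Since $U$ only grows, (4) remains true afterwards.

Fix a ready stage $j$, and assume (4) for the earlier ready stages. For a ready stage $i\le j$, let $X_i$ be the set of $x$ at which $y^i(x)$ and $y^*(x)$ differ on some task earlier than $v_i$.

Each such task has rank less than the current pass number at stage $i$. Its most recent visit was in that pass or the previous one, and so was a ready stage. Hence $X_i$ is a union of at most $N-1$ sets $W_{i'}$ with $i'<i$ ready. Since $\mathcal D(Z)\le\eta/3$, we obtain
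$$\mathcal D\big((Z\cup X_i)\setminus U\big)\le N\eta. \tag{5}$$

*The fit.* Consider the sum of the features $\rho(y^j(x))$ over the terms $\rho\in\mathcal T_{v_j}^*$ with label 1. By Definition 3.1, this sum always lies in $\{0,1\}$, and it equals $f_{v_j}(x)$ outside $Z\cup X_j$. On $U$, the zeroed features and label agree. Lemma B.1 and (5) therefore give
$$\mathcal D(W_j\setminus U)\le(N+1)\eta\le2N\eta.$$
In particular, the stage passes the test in Step 2.

*Locating the mistakes.* For ready $i\le j$ and $\rho\in\mathcal T_{v_i}^*$, call the cell
$$\{x:\rho(y^i(x))=1,\ g_i(x)=1-b_{v_i}(\rho)\}$$
*faulty*. For fixed $i$, the faulty cells are disjoint. Their union $E_i$ coincides with $W_i$ outside $Z\cup X_i$.

We have $\mathcal D(W_i\setminus U)\le2N\eta$, so (5) gives $\mathcal D(E_i\setminus U)\le3N\eta$. Summing over $i$,
$$\sum_{A\text{ faulty}}\mathcal D(A\setminus U)\le3N^3\eta. \tag{6}$$

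The faulty cells cover $W_j\setminus Z$. Indeed, given $x\in W_j\setminus Z$, take the first ready stage $i$ with $x\in W_i$. Then $x\notin X_i$, and hence $x\in E_i$.

When Step 3 ends, every cell satisfies $\Delta(A)\le2\tau$. Together with (6), this gives
$$\mathcal D(W_j\setminus U)\le\mathcal D(Z)+\sum_{A\text{ faulty}}\frac{\mathcal D(A\setminus U)+2\tau}{\kappa}\le\frac\eta3+\frac{3N^3\eta+\eta}{6N^3}\le\eta.$$
This proves (4).

Every stage of the last pass is ready. By (3) and (4), the joint error of the final predictors is at most $24N^6\eta+N\eta\le\epsilon$. $\square$

## C Below the threshold

*Proof of Theorem 4.1.* For fixed $x$, the graph $\Gamma_x$ does not depend on $H$. Write $K_v(x)$ for its gaps, and apply Lemma 2.4 with unit weights and $\beta=d$. Let
$$Z=\{x:|K_v(x)|>s\text{ for some task }v\}.$$
Then $\mathbb E_H\,\mathcal D(Z)\le N\exp(-\gamma^2s/(2d^2))$. Take $s=\lceil C_1\log(N/(\epsilon\delta))\rceil$ for a large enough $C_1=C_1(d,q)$. By Markov's inequality, $\mathcal D(Z)\le\epsilon/(75N^6)$ with probability at least $1-\delta/2$. Making further tasks visible only shrinks the gaps, and hence $Z$.

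*The true terms.* For $v\in V$, consider the following procedure on an arbitrary assignment $y$.

- Run $\phi_v$, answering queries to inputs and visible tasks from $y$.
- On a call to a missing task, use its stored value if it has already been evaluated. Otherwise, run its module recursively and store the result.
- Abort if more than $s$ modules would be started.

Each completed run defines a term, the conjunction of the answers it read from $y$. Label this term with the run's output, and let $\mathcal T_v^*$ be the set of these terms.

These terms mention only inputs and visible tasks earlier than $v$. Two distinct runs first diverge by receiving opposite answers to the same query, so their terms contradict each other. On $y^*(x)$, the procedure without the size limit starts exactly the modules in $K_v(x)$ and returns $f_v(x)$. All three conditions of Definition 3.1 therefore hold.

*Listing the terms.* Encode a run using symbols $(i,b)\in[B]\times\{0,1\}$ and a return symbol. To decode, keep a stack of tasks that initially contains $v$.

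- On $(i,b)$, take entry $i$ in the hint list of the top task. If it is an input or a visible task, add the literal giving it the value $b$. If it is a missing task, push it.
- On a return symbol, pop the stack.

Calls answered from stored values need no symbol. A completed run thus needs at most $(w+1)s$ symbols, and decoding uses only $V$ and the hints.

Let $\mathcal T_v$ contain the terms decoded from all valid strings of at most this length. Then $\mathcal T_v\supseteq\mathcal T_v^*$ and
$$|\mathcal T_v|\le(2B+2)^{(w+1)s}=\big(N/(\epsilon\delta)\big)^{O(w\log B)}.$$
Lemma 3.2, with failure probability $\delta/2$, completes the proof. $\square$

*Proof of Theorem 4.2.* Define the gaps, $s$ and $Z$ as above, using the certificate graphs and their weights. Again $\mathcal D(Z)\le\epsilon/(75N^6)$ with probability at least $1-\delta/2$.

Let $\psi_v$ be the Boolean function of the inputs and earlier visible tasks obtained by substituting all missing modules into $\phi_v$. For $x\notin Z$, collect the inputs and visible tasks that occur in the certificates of the members of $K_v(x)$. By induction along the task order, their values force every member of $K_v(x)$ to its true value. So $\psi_v$ has a certificate of size at most $m=ws$ at $y^*(x)$. Call certificates of this size *short*.

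We now use the standard conversion from certificates to decision trees [BI87]. Repeat the following $m$ times: if some short 1-certificate is consistent with the answers so far, query all the variables of one such certificate. At the end, output 1 exactly when some short 1-certificate is still consistent.

This tree is correct on every assignment with a short 1-certificate. Suppose that the assignment has a short 0-certificate. Every consistent 1-certificate conflicts with it on a variable not yet queried. Hence each round that finds a 1-certificate queries a new variable of the 0-certificate. After $m$ rounds no 1-certificate is consistent, and the output is 0.

The tree has depth at most $m^2$, and its leaves give a set $\mathcal T_v^*$ as in Definition 3.1. Let $\mathcal T_v$ consist of all terms with at most $m^2$ literals, and apply Lemma 3.2. $\square$

*Proof of Claim 4.3.* First suppose that we know the junta's predicate. Fix a fan-in-two circuit for it with $S$ gates. Form a hierarchy from $\lceil3/((1-q)q^{S-1})\rceil$ disjoint copies, each reading an independent uniform $k$-tuple of distinct input bits.

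Draw $H$. With probability at least $1-e^{-3}$, some copy has a visible output and no other visible gate. Randomly permute the coordinates of the unknown junta, and use it as the first such copy. Choose the tuples of the other copies ourselves. The resulting hierarchy has the intended law and is independent of $H$, and we can simulate all its visible labels.

With probability at least $0.85$, the learner thus returns a predictor for the junta with error at most $1/10$. The number of tasks depends only on $k$ and $q$. To remove the initial supposition, try all $2^{2^k}$ predicates and select a hypothesis on fresh examples. $\square$

## D Above the threshold

**Lemma D.1.** *Under Assumption 5.1, there is a constant $k$ such that, for all large $T$, there is a pseudorandom generator $G_T:(\{0,1\}^T)^k\to\{0,1\}^{T^2}$ of the form (1). Under the subexponential version it is subexponentially secure, possibly with a smaller $\nu$.*

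*Proof.* Compose the assumed generators a constant number of times and truncate, to stretch $T$ bits to $T^3$ bits. The locality is a constant $k$. A hybrid argument over the compositions preserves either form of security.

Color the seed positions independently and uniformly with $k$ colors. For each output bit, its inputs receive distinct colors with probability at least $k^{-k}$. So some coloring gives this property to at least $k^{-k}T^3\ge T^2$ outputs. Keep $T^2$ of them.

Take seed bit $i$ to be $S^a(i)$, where $a$ is the color of $i$. The seed is uniform when the tables are. Each retained output reads at most one bit of each table, and dummy arguments put it in the form (1). $\square$

*Proof of Theorem 5.2.* We use the circuits of Section 5.2, with the matrix $\mathbf A$ of Lemma 5.4.

*Size.* A level-0 unit has $\lambda^{O(1)}$ tasks and address bits. Each level multiplies both counts by at most a constant, and there are $L=\log_2\lambda$ levels.

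In part (a), a level-$\ell$ index is a pair $(z,j')\in[\lambda]^{\ell-1}\times[\lambda^2]$. Its predicate is that of output $j'$ of $G_\lambda$, and its child indices are $(z,e_a(j'))$. The address is therefore computed by $O(Lk^L)$ lookups in fixed tables of size $\lambda^{O(1)}$, including $\mathbf A$. We implement these lookups with gates of fan-in two. These gates count as tasks and involve no key bits.

In both parts, the numbers of tasks and inputs are at most $\lambda^{C_0}$ for a constant $C_0$. Given $N$, take the largest power of two $\lambda$ with $\lambda^{C_0}\le N$, and pad with constant tasks.

*The skeleton.* The $\lambda$ top units are sealed independently, so one of them is sealed except with probability $e^{-p\lambda}$. Fix such an $H$ and such a unit. Choose a leaf that witnesses its being sealed, and continue recursively in the $k$ subunits under that leaf. The chosen units form a complete $k$-ary tree of depth $L$, which we call the *skeleton*.

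Call a key bit *private* if it belongs to an open leaf of a level-0 skeleton unit. Fix all the other key bits arbitrarily. They may be given to the learner.

Within the chosen top unit, the only tasks reachable by wires from a leaf with a private key bit are:

- the open leaves of level-0 skeleton units and their paths to the roots of those units;
- the gates of the chosen selectors;
- the chosen leaves and their paths to the roots of their parity trees.

All these tasks are missing. Hence the visible labels on an input can be computed in size $\mathrm{poly}(N)$ from the input, the fixed key bits and the single output bit of the chosen top unit.

The tables of the level-0 skeleton units are independent and uniform, by the rank condition in Definition 5.3. By (2), a higher skeleton unit has the table
$$F=G^{(\ell)}(F^1,\dots,F^k)\oplus F^{\mathrm{fix}}, \tag{7}$$
where $F^1,\dots,F^k$ are the tables of its skeleton children. The table $F^{\mathrm{fix}}$ depends only on the fixed key bits, and each of its entries is computable from the corresponding address in size $\mathrm{poly}(N)$. The table of a skeleton child is used only in its parent's equation (7).

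*The hybrids.* For $0\le\ell\le L$, define experiment $\ell$ as follows. Give the level-$\ell$ skeleton units independent uniform tables, and compute the higher skeleton tables by (7). Use the resulting top table to produce the visible labels and the target's test label. Experiment 0 is the real experiment.

Suppose that the learner uses at most $m$ training inputs. In experiment $L$, the top table is uniform. Unless the test index equals a training index, the test label is a uniform bit independent of the learner's view. The success probability in experiment $L$ is therefore at most
$$\tfrac12+m/T_L. \tag{8}$$

Experiments $\ell-1$ and $\ell$ differ only in whether the strings $G^{(\ell)}(F^1,\dots,F^k)$ in (7) are independent generator outputs or independent uniform strings. Each evaluation of the top table reads one entry of each skeleton table. It remains to bound the effect of this change in the two parts.

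*Part (a).* Each of these strings consists of independent outputs of $G_\lambda$, which we call blocks. At most $(m+1)k^L$ blocks are ever read, even when the queries are adaptive.

Sample each block when it is first read. Pass from experiment $\ell-1$ to experiment $\ell$ through intermediate experiments, in which the first $i$ blocks read are uniform and the rest are generated. A distinguisher simulates two consecutive intermediate experiments by using its challenge as the $(i+1)$st block. It has polynomial size, since it stores only the blocks that have been read.

Each step therefore changes the success probability by a negligible amount. The bound is uniform over $H$ and the fixed key bits, because security holds against all circuits of the given size. There are at most $L(m+1)k^L=\lambda^{O(1)}$ steps, and $T_L=\lambda^{1+\log_2\lambda}$. With (8), the real success probability is at most $1/2+\lambda^{-\omega(1)}$.

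*Part (b).* Here the $m$ training indices and the test index are independent of the tables. Fix them. Hard-wire their addresses and the indices that they induce at every skeleton unit.

Replace the generator outputs at level $\ell$ by uniform strings, one skeleton unit at a time. The distinguisher for one replacement reads at most $m+1$ fixed positions of its challenge. For the other skeleton units, it samples only the table entries that are needed. If the learner has size $S\ge m$, the distinguisher has size $S\cdot\mathrm{poly}(N)$.

Every generator used has $T_{\ell-1}\ge\lambda$. So if $S\cdot\mathrm{poly}(N)\le2^{\lambda^\nu}$, each replacement changes the success probability by at most $2^{-\lambda^\nu}$. There are at most $Lk^L$ replacements, and $T_L=\lambda^{2^L}=\lambda^\lambda$.

Averaging over the indices, the fixed key bits and $H$, the real success probability is at most
$$\tfrac12+S\lambda^{-\lambda}+Lk^L2^{-\lambda^\nu}+e^{-p\lambda}.$$
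Since $\lambda\ge N^{1/C_0}/2$, the claim follows for $S=2^{N^c}$ with any positive $c<\nu/C_0$ and all large $N$. $\square$
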